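# The algebraic degree of the matrix-restricted total least-squares problem and the limits of SVD-type methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact solvability of the *matrix-restricted total least-squares* (MRTLS) problem, in which an overdetermined system $Ax\approx b$ has matrix errors of the form $DEC$. For every $D$ and $C$ we give a closed formula for the number $N$ of complex critical points for generic data $(A,b)$. Suppose that $C\neq0$ and that $DD^T$ is not a multiple of the identity. We prove that the Galois group of these points then contains the alternating group. Consequently, for almost all data, an exact method built from arithmetic, radicals and eigenvalue problems needs an eigenvalue problem of order at least $N$, and order $N$ suffices. For almost all data in a nonempty open set, no finite number of singular value decompositions or symmetric eigenvalue problems, of any size, can take its place. This proves an impossibility suggested by Beck [The matrix-restricted total least-squares problem, Signal Process. 87 (2007) 2303–2312] and identifies all the structures that are exceptions to it.

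*Keywords:* Structured total least squares; Algebraic degree; Galois group; Singular value decomposition; Lower bounds

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, with $m>n$, be noisy observations of the two sides of a linear system
$$Ax\approx b.$$
When all entries are equally uncertain, the total least-squares (TLS) estimate is read off from one singular value decomposition (SVD) of $(A,b)$ [1]. Several structured versions can be solved by finitely many decompositions of the same kind. They include the problem with error-free columns [2], the restricted TLS problem [3] and the block circulant problem [4].

Beck [5] introduced the *matrix-restricted TLS* problem
$$\text{(MRTLS):}\quad\min_{E,w,x}\{\|E\|^2+\|w\|^2:(A+DEC)x=b+w\},\tag{1.1}$$
where $D$ and $C$ are known. He showed that it is equivalent to minimizing
$$f(x)=(Ax-b)^T\big(I+(x^TQx)S\big)^{-1}(Ax-b),\qquad S=DD^T,\quad Q=C^TC.\tag{1.2}$$
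His main example is the *horizontal mixed LS–TLS problem*, in which some rows of $A$ are error free. There $Q=I$, and $S$ is diagonal with entries 0 and 1. The algorithm of [5] is a one-dimensional search that solves a trust region subproblem at each point. It is motivated by the remark, made without proof in [5, Section 2.2], that SVD-type methods do not appear able to solve the problem.

In this paper we prove this remark and determine how large an eigenvalue problem is needed instead. Let $r=\operatorname{rank}C$. Let $\lambda_1,\dots,\lambda_s$ be the distinct positive eigenvalues of $S$, with multiplicities $m_1,\dots,m_s$, and let $m_0\ge0$ be the multiplicity of $\lambda_0=0$. Define
$$d_k=\sum_{j=0}^s\min\{m_j,k\}-k,\qquad \delta=\sum_{k=n-r+1}^n d_k.\tag{1.3}$$
For $1\le k\le n$ we have $d_k=0$ if $S$ is a multiple of the identity, and $d_k\ge1$ otherwise. Thus $\delta>0$ exactly when $C\ne0$ and $S$ is not a multiple of the identity, and in that case $\delta\ge r$.

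We show that for generic data $f$ has exactly
$$N=4\delta+1+\min\{r,(n-m_0)_+\}\tag{1.4}$$
complex critical points. For $C=I$ this gives the following values.

| Structure | $N$ |
|---|---|
| TLS | $n+1$ |
| At least $n+1$ noisy rows and one error-free row | $5n$ |
| At least $n+1$ noisy rows and at least $n$ error-free rows | $2n^2+2n+1$ |
| $DD^T$ has $m$ distinct positive eigenvalues | $4mn-2n^2-n+1$ |

If $\delta=0$, the problem is a least-squares or restricted TLS problem. If $\delta>0$, we prove two lower bounds for finite exact methods that use arithmetic, radicals and eigenvalue problems. For almost all data such a method must solve an eigenvalue problem of order at least $N$, and this bound is attained. For almost all data in a nonempty open set, SVDs and symmetric eigenvalue problems do not suffice, whatever their number and size. The bounds concern exact solution and do not restrict iterative approximation.

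Work on the related Tikhonov regularized TLS problem has concentrated on algorithms [6–8]. The study of algebraic degrees in optimization goes back to Bajaj [9], and a general theory for distance problems is given in [10]. The closest counts known to us are those for structured low-rank approximation [11–13]. They treat generic weights, generic linear constraints, or particular structures such as Hankel matrices and zero patterns. We are not aware of an earlier degree formula or impossibility proof for (1.1). Our results hold for every fixed pair $(D,C)$, and only the data are generic.

The passage from a Galois group to a lower bound is standard. We follow Nistér, Hartley and Stewénius [14] and Duff [15]. The obstruction caused by nonreal roots is also classical; compare Gleason's theorem on the cubics solvable by angle trisection [16]. Our contribution is to determine the degree, to show that the group is at least alternating, and to locate nonreal critical points.

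Section 2 collects the basic properties of the critical points and derives a reduced form of the problem. Formula (1.4) is proved in Section 3, and the group is studied in Section 4. Section 5 contains the lower bounds and an example with integer data.

*Notation:* We write $a_+=\max\{a,0\}$ and use ";" to stack matrices in a column. The superscript $T$ denotes transposition without conjugation, also for complex vectors. The subscripts $\tau,\nu,\eta,\zeta$ denote partial derivatives. The alternating group on $N$ letters is $\mathrm{Alt}_N$. The *compression* of $S$ to a real subspace with orthonormal basis $U$ is $U^TSU$.

## 2. The critical points of the MRTLS problem

If $S=0$ or $Q=0$, then (1.2) is a least-squares problem, and (1.4) correctly gives $N=1$. In Sections 2–4 we assume that both matrices are nonzero.

### 2.1. Generic data

Fix a countable field $\mathbb F\subset\mathbb R$ containing the entries of $D$ and $C$. We call real data $(A,b)$ *generic* if their entries are algebraically independent over $\mathbb F$. Lebesgue-almost all data are generic. We will often use the fact that a nonzero polynomial with coefficients algebraic over $\mathbb F(A)$ then does not vanish at $b$.

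A *critical point* is a vector $x\in\mathbb C^n$ with $\det(I+(x^TQx)S)\ne0$ and $\nabla f(x)=0$. Put $y=(I+(x^TQx)S)^{-1}(Ax-b)$. Then $\nabla f=2(A^Ty-(y^TSy)Qx)$, so the critical equations are
$$Ax-b=(I+(x^TQx)S)y,\qquad A^Ty=(y^TSy)Qx.\tag{2.1}$$

**Lemma 2.1.** *The set $V$ of complex solutions $(A,b,x,y)$ of* (2.1) *with $y\ne0$ is irreducible of dimension $mn+m$. For generic data the following hold.*

(i) *A polynomial over $\mathbb F$ that is not identically zero on $V$ vanishes at no solution of* (2.1).

(ii) *The solutions of* (2.1) *correspond one-to-one to the critical points. They are finite in number, the Hessian of $f$ is nonsingular at each of them, and $y^TSy\ne0$.*

**Proof.** Choose $x$ and $y\neq0$ freely. The second equation imposes $n$ independent linear conditions on $A$, and the first determines $b$. Hence $V$ is an affine bundle over an irreducible base, and it has the stated dimension.

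Generic data satisfy $b\notin\operatorname{Range}A$, so all their solutions have $y\ne0$. A proper subvariety of $V$ has dimension less than $mn+m$, so it projects into a proper subvariety of the data space. This proves (i).

Applying (i) to $\det(I+(x^TQx)S)$ and to $y^TSy$ gives the correspondence and the last assertion of (ii). The map $(A,b,x)\mapsto\nabla f$ is a submersion wherever $y\ne0$, as one sees by varying $A$ and $b$ with $Ax-b$ fixed. By the algebraic form of Sard's theorem, zero is a regular value of $\nabla f$ for generic data. The critical points are therefore nondegenerate, and hence finite in number. □

Over a dense Zariski-open set of complex data the critical points form a finite covering. We denote its monodromy group by $G$. It is transitive because $V$ is irreducible. It equals the Galois group of the critical points over the field of complex rational functions of the data [17]. For generic data it is therefore a subgroup of their Galois group over
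$$K=\mathbb F(A,b).$$

### 2.2. A reduced form

After an orthogonal transformation of the rows and a linear change of $x$, we may assume that $S$ is diagonal and $Q=\operatorname{diag}(I_r,0)$. This requires only an algebraic extension of $\mathbb F$. Let $(A_j,b_j)$ be the block of rows belonging to $\lambda_j$. Then
$$f(x)=\sum_{j=0}^s\frac{\|A_jx-b_j\|^2}{1+\lambda_jx^TQx}\qquad(x\in\mathbb R^n).$$
We call the problem *reduced* if
$$Q=I,\qquad m_0\le n,\qquad m_j\le n+1\quad(j\ge1).\tag{2.2}$$

We need a standard fact about compressions. Let $a$ be a generic real vector, with component $a_j$ in the $j$th eigenspace of $S$. The characteristic polynomial of the compression of $S$ to $a^\perp$ is proportional to
$$\det(\theta I-S)\sum_j\frac{\|a_j\|^2}{\theta-\lambda_j}.\tag{2.3}$$
Thus each multiplicity drops by one, and one simple eigenvalue appears strictly between each two consecutive eigenvalues of $S$.

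**Lemma 2.2.** *A problem with generic data can be transformed into a reduced problem whose data are generic over a larger countable real field. The transformation preserves $\delta$, the right-hand side of* (1.4)*, and the conditions $m>n$ and $S\neq0$. It commutes with scaling of $b$, and it induces a bijection of critical points that respects real points and minimizers.*

**Proof.** We use two operations.

*Removing an error-free column.* Suppose that $r<n$. Write $A=(A',a)$, and let $U$ be an orthonormal basis of $a^\perp$ with entries algebraic over $\mathbb F(a)$. The last equation of (2.1) reads $a^Ty=0$, so $y=Uy'$. Multiplying the first equation by $U^T$ turns (2.1) into the same system for the data $U^T(A',b)$ and the matrix $S'=U^TSU$. The remaining component of the first equation determines $x_n$. The same calculation shows that the new objective is $\min_{x_n}f$. The new data are generic over $\mathbb F(a,U)$.

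By (2.3), the new problem has $d'_k=d_{k+1}$ for $k\ge1$, and $m'_0=(m_0-1)_+$. Since $n'=n-1\ge r$, both $\delta$ and (1.4) are unchanged. We repeat the operation until $Q=I$, and diagonalize $S$ again.

*Shortening a block.* If $j\ge1$ and $m_j>n+1$, write $(A_j,b_j)=(I;Y)Z$ with $Z$ square. If $j=0$ and $m_0>n$, write $A_0=(I;Y)Z$ with $Z$ square. In both cases replace the block by $U^T(A_j,b_j)$, where
$$U=(I;Y)(I+Y^TY)^{-1/2}.$$
This changes $f$ by at most an additive constant. The entries of $Y$, of $Z$ and of the remaining data are algebraically independent, so the new data are generic over $\mathbb F(Y,U)$. The numbers $d_1,\dots,d_n$ and $(n-m_0)_+$ are unchanged. More than $n$ rows remain because $S\ne0$.

In neither operation does $U$ change when $b$ is scaled. □

**Lemma 2.3.** *For generic data the minimum of $f$ over $\mathbb R^n$ is attained.*

**Proof.** We may assume (2.2). If $m_0=n$, then $f$ is coercive. Otherwise let
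$$\theta=\min\Big\{\sum_{j\ge1}\|A_jv\|^2/\lambda_j:\ A_0v=0,\ \|v\|=1\Big\}.$$
If $\|x\|\to\infty$ while $f(x)$ stays bounded, every limit of $x/\|x\|$ lies in $\operatorname{Null}A_0$. Hence $\liminf_{\|x\|\to\infty}f(x)\ge\theta$, and it suffices to find a point where $f<\theta$.

Let $v$ be a minimizing unit vector with entries algebraic over $\mathbb F(A)$. Let $x_0$ be the minimum-norm solution of $A_0x=b_0$, with $x_0=0$ if $m_0=0$. Since $v^Tx_0=0$,
$$f(x_0+tv)=\theta+\frac2t\sum_{j\ge1}\frac{(A_jv)^T(A_jx_0-b_j)}{\lambda_j}+O(t^{-2})\qquad(|t|\to\infty).$$
The sum is a linear form in $b$, and it is not the zero form because $Av\neq0$. By genericity it does not vanish. Thus $f(x_0+tv)<\theta$ for large $t$ of a suitable sign. □

## 3. The number of critical points

**Theorem 3.1.** *Let $m>n$ and let $(A,b)$ be generic. Then $f$ has exactly $N$ critical points, where $N$ is given by* (1.4)*. Moreover, there is an $\varepsilon_0>0$ such that, whenever $0<\varepsilon<\varepsilon_0$ and $(A,\varepsilon b)$ is generic, at least $4\delta$ of the critical points for $(A,\varepsilon b)$ are not real.*

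**Remark 3.1.** The data $(A,\varepsilon b)$ are generic for every nonzero rational $\varepsilon$, and for all but countably many real $\varepsilon$.

By Lemma 2.2 we may assume (2.2) throughout this section. Put
$$T=AA^T,\qquad H(\tau,\nu)=\nu I+\tau S-T,\qquad P=\det H,\qquad e=m-n.$$
Under (2.2) we have $\sum_{k=1}^n\min\{m_j,k\}=m_j(2n+1-m_j)/2$. Therefore
$$2\delta=m^2-\sum_jm_j^2-e(e-1),\qquad N=4\delta+1+(n-m_0).\tag{3.1}$$
The term $4\delta$ will come from the complex values of $\tau$ at which eigenvalues of $T-\tau S$ collide.

### 3.1. The pencil $T-\tau S$

We call $(\tau_0,\nu_0)\in\mathbb C^2$ a *branch point* if $\tau_0\ne0$ and $\nu_0$ is a multiple root of $P(\tau_0,\cdot)$.

**Lemma 3.1.** *The following hold for generic $A$.*

(i) *Near $\tau=0$, the matrix $T-\tau S$ has analytic eigenvalues $\kappa_i(\tau)$ and analytic eigenvectors $v_i(\tau)$, orthonormal for the form $v^Tw$. The numbers $\kappa_1(0),\dots,\kappa_n(0)$ are distinct and positive. For $i>n$ we have $\kappa_i=-\tau\sigma_i(\tau)$, where the numbers $\sigma_i(0)$ are distinct and positive.*

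(ii) *Near $\tau=\infty$ there are such eigenvectors analytic in $1/\tau$. The eigenvalues are $O(\tau)$, and their differences are bounded away from zero.*

(iii) *The polynomial $\det(T-\tau S)$ has exactly $n-m_0$ nonzero roots, all real. At each of them exactly one eigenvalue vanishes, and its derivative is nonzero.*

(iv) *At a branch point, $\operatorname{rank}H=m-1$, $P_\tau\ne0$, $\tau_0\notin\mathbb R$ and $\nu_0\neq0$. Write the curve $P=0$ locally as $\tau=h(\nu)$, and call the order of vanishing of $h'$ at $\nu_0$ the order of the branch point. The orders of all branch points add up to $2\delta$.*

**Proof.** We use Rellich's theorem [18, Chapter II]. It states that an analytic family of real symmetric matrices in one real parameter has analytic eigenvalues and orthonormal eigenvectors. The derivatives of the eigenvalues issuing from a multiple eigenvalue are the eigenvalues of the derivative of the family, compressed to that eigenspace. The expansions extend to a complex neighborhood.

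The nonzero eigenvalues of $T$ are simple by genericity. Applying (2.3) $n$ times and using (2.2), we see that the compression of $S$ to $\operatorname{Null}A^T$ has simple positive eigenvalues. This gives (i). The vectors $v_i(0)$, $i>n$, are the eigenvectors of this compression, so they are algebraic over $\mathbb F(A)$.

For the family $\tau^{-1}T-S$, the theorem gives
$$\kappa_i=-\lambda_j\tau+t_i+O(1/\tau),\tag{3.2}$$
where $t_i$ runs through the eigenvalues of $A_jA_j^T$. These are distinct because $m_j\le n+1$, and they are nonzero for $j=0$ because $m_0\le n$. This gives (ii).

We next claim that
$$\tau\ne0,\ P(\tau,\nu)=0\quad\Longrightarrow\quad\operatorname{rank}H=m-1\ \text{ and }\ (P_\tau,P_\nu)\ne(0,0).\tag{3.3}$$
If $\operatorname{Null}H$ is spanned by $v$, then $\operatorname{adj}H$ is a nonzero multiple of $vv^T$. In that case $(P_\tau,P_\nu)$ is a nonzero multiple of $(v^TSv,v^Tv)$.

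Suppose first that some nonzero $v\in\operatorname{Null}H$ satisfies $A^Tv=0$. Then $v$ is supported on a block $j$ with $\nu+\tau\lambda_j=0$. Since $A_j^T$ has a nonzero null vector, $m_j=n+1$. For any $w\in\operatorname{Null}H$, the $j$th block of $Hw=0$ reads $A_jA^Tw=0$. Hence $A^Tw=0$, and $w$ is supported on the same block. So $\operatorname{Null}H$ is a line spanned by a real vector, and (3.3) holds.

Now suppose that $A^Tv\ne0$ for all nonzero $v\in\operatorname{Null}H$. Wherever $A^Tv\ne0$, the derivative of $Hv$ with respect to $A$ is surjective. Indeed, a vector $w$ annihilating its image satisfies
$$w(A^Tv)^T+v(A^Tw)^T=0,$$
which forces $w$ to be a multiple of $v$, and then to be zero. By Sard's theorem, for generic $A$, zero is a regular value of $(\tau,\nu,v)\mapsto Hv$ on the set $A^Tv\ne0$. The image of the derivative of this map is spanned by $Sv$, $v$ and $\operatorname{Range}H$. Consequently,
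$$\text{no nonzero }v,w\in\operatorname{Null}H\text{ satisfy }w^Tv=w^TSv=0.\tag{3.4}$$
If $\operatorname{Null}H$ contained a plane, some nontrivial combination of the forms $I$ and $S$ would be singular on that plane. Take $v$ to be a null vector of this combination. The two conditions on $w$ in (3.4) are then dependent on the plane, so they have a nonzero solution, a contradiction. Thus the null space is a line, and (3.4) with $w=v$ completes the proof of (3.3).

By (i) and (3.2), $\det(T-\tau S)$ has degree $m-m_0$ and a zero of order $e$ at the origin. Suppose that $Tv=\tau Sv$ with $v\neq0$ and $\tau\ne0$. Then $Sv\ne0$, because $S$ is positive definite on $\operatorname{Null}A^T$. Hence $\tau=\bar v^TTv/\bar v^TSv$ is real. By (3.3), all eigenvalues are simple at real $\tau\neq0$. For a real unit null vector $v$, the vanishing eigenvalue has derivative $-v^TSv\ne0$. This proves (iii).

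The first assertion of (iv) follows from (3.3), the simplicity of the eigenvalues at real $\tau\neq0$, and (iii). To count branch points, consider the polynomial
$$\Delta(\tau)=\prod_{i\ne i'}(\kappa_i-\kappa_{i'}).$$
It has degree $m^2-\sum_jm_j^2$ by (3.2), and a zero of order $e(e-1)$ at the origin by (i). By (3.1) it has $2\delta$ nonzero roots, counted with multiplicity. At a branch point of order $k$, exactly $k+1$ eigenvalues meet, and their differences have exact order $(\tau-\tau_0)^{1/(k+1)}$. The point therefore contributes $k$ to the order of $\Delta$ at $\tau_0$. □

### 3.2. Proof of Theorem 3.1

On the set $P\ne0$ define
$$\psi(\tau,\nu)=\nu\,b^TH^{-1}b,\qquad u=H^{-1}b.$$
Then $\psi_\tau=-\nu u^TSu$ and $\psi_\nu=u^T(\tau S-T)u$. We first show that the critical points of $f$ correspond to the solutions of
$$P\ne0,\qquad\psi_\nu=0,\qquad\psi_\tau=-1.\tag{3.5}$$

Given a solution of (2.1), put $\nu=y^TSy\neq0$ and $\tau=\nu x^Tx$. As a polynomial on $V$, $P(\tau,\nu)$ is not identically zero, since it equals $\nu^m$ when $A=0$ and $x=0$. Hence $P\ne0$ by Lemma 2.1. Equations (2.1) give $x=A^Ty/\nu$ and $Hy=-\nu b$, that is,
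$$y=-\nu u,\qquad x=-A^Tu.\tag{3.6}$$
The definitions of $\nu$ and $\tau$ now become $\nu u^TSu=1$ and $\nu u^TTu=\tau$, which is (3.5). Conversely, if (3.5) holds, the vectors (3.6) satisfy $y^TSy=\nu$, $\nu x^Tx=\tau$ and (2.1). Note that a real $x$ gives a real $\tau$.

The function $\psi_\nu$ is not identically zero, since $\psi(0,\nu)=b^Tb+b^TTb/\nu+\cdots$ for large $\nu$. Let $\mathcal C$ be the curve $\{P\ne0,\ \psi_\nu=0\}$. Replacing $b$ by $\varepsilon b$ multiplies $\psi$ by $\varepsilon^2$. So the critical points for generic $(A,\varepsilon b)$ correspond to the points of $\mathcal C$ at which
$$\psi_\tau=-\varepsilon^{-2}.\tag{3.7}$$

Regard $\psi_\tau$ as a meromorphic function on the compact Riemann surfaces of the components of $\mathcal C$. For all but finitely many $\varepsilon$, the number of solutions of (3.7) equals the number of its poles, counted with multiplicity. Since all generic data have the same number of critical points, it suffices to count these poles. We classify the points of the surfaces by the values $\tau_0,\nu_0\in\mathbb C\cup\{\infty\}$ of $\tau$ and $\nu$.

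*Case 1: $\tau_0$ is finite, and either $\nu_0=\infty$ or $P(\tau_0,\nu_0)\ne0$.* Here $\psi_\tau=-\nu u^TSu$ is bounded, so there is no pole.

*Case 2: $\tau_0$ is finite, $\nu_0$ is a simple eigenvalue of $T-\tau_0S$, and $(\tau_0,\nu_0)\ne(0,0)$.* Let $\kappa(\tau)$ be this eigenvalue and $v(\tau)$ an analytic eigenvector with $v^Tv=1$. Put
$$\beta=b^Tv,\qquad\rho=\kappa\beta^2,\qquad z=\nu-\kappa.$$
Then $\psi=\rho/z+R$, with $R$ holomorphic near $(\tau_0,\nu_0)$. On $\mathcal C$ we have
$$\rho=z^2R_\nu,\qquad\psi_\tau=\rho'/z+\kappa'R_\nu+R_\tau.\tag{3.8}$$
If $\nu_0\ne0$, the first equation shows that $\beta/z$ is bounded. So is $\rho'/z=(\kappa'\beta+2\kappa\beta')\beta/z$, and there is no pole.

If $\nu_0=0$, then $\tau_0$ is one of the roots in Lemma 3.1(iii). By genericity $\beta(\tau_0)\ne0$, so $\rho'(\tau_0)\ne0$. The first equation of (3.8) then defines a single smooth branch with local parameter $z$, and the second shows that the pole is simple. This case contributes $n-m_0$.

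*Case 3: $(\tau_0,\nu_0)$ is a branch point of order $k$.* Put $w=\tau-h(\nu)$ and $M=w\nu H^{-1}$. By Lemma 3.1(iv), $M$ is holomorphic and nonzero at the point. Differentiating $HM=w\nu I$ with respect to $\nu$ gives $M+HM_\nu=0$ there, so $M_\nu\neq0$ as well. Both matrices are symmetric and algebraic over $\mathbb F(A)$. Hence $g=b^TMb$ satisfies $g\ne0$ and $g_\nu\ne0$ at the point.

Since $\psi=g/w$, the curve $\mathcal C$ has the local equation
$$g_\nu w+gh'=0.$$
The $\tau$-derivative of the left side at the point is $g_\nu\ne0$. So there is a single smooth branch, with parameter $\nu-\nu_0$, and on it $w$ vanishes to order $k$. Thus $\psi_\tau=g_\tau/w-g/w^2$ has a pole of order $2k$. By Lemma 3.1(iv), this case contributes $4\delta$.

*Case 4: $(\tau_0,\nu_0)=(0,0)$.* With $\beta_i=b^Tv_i(\tau)$, Lemma 3.1(i) gives
$$\psi=\sum_{i>n}\frac{\nu\beta_i^2}{\nu+\tau\sigma_i}+\nu R(\tau,\nu),$$
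where $R$ is holomorphic. By genericity $\beta_i(0)\ne0$.

Suppose first that $\eta=\nu/\tau$ has a finite limit, and put $\Psi(\tau,\eta)=\psi(\tau,\tau\eta)$. On $\mathcal C$ we have $\Psi_\eta=0$, that is,
$$\sum_{i>n}\frac{\sigma_i\beta_i^2}{(\eta+\sigma_i)^2}=O(\tau).$$
The limit of $\eta$ cannot be any $-\sigma_i(0)$, since exactly one term would then be unbounded. Hence $\Psi$ is holomorphic at the limit point. On $\mathcal C$ we have $\psi_\tau=\Psi_\tau$, so there is no pole.

Otherwise $\zeta=\tau/\nu$ tends to zero. The function
$$\Phi(\zeta,\nu)=\psi(\zeta\nu,\nu)=\sum_{i>n}\frac{\beta_i^2}{1+\zeta\sigma_i}+\nu R$$
is holomorphic at the origin, and $\Phi_\zeta(0,0)=-\sum_{i>n}\sigma_i(0)\beta_i(0)^2<0$. The equation of $\mathcal C$ is $\zeta\Phi_\zeta=\nu\Phi_\nu$. It defines a single smooth branch with parameter $\nu$, on which $\psi_\tau=\Phi_\zeta/\nu$ has a simple pole. This case contributes 1.

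*Case 5: $\tau_0=\infty$.* Use Lemma 3.1(ii) and the notation of Case 2 for each eigenvalue. Then $\rho_i=O(\tau)$, and on $\mathcal C$
$$\psi=b^Tb+\sum_i\rho_i/z_i,\qquad\sum_i\rho_i/z_i^2=0.$$
At most one $z_i$ tends to zero. For all other indices, $\rho_i/z_i$ and $\rho_i/z_i^2$ are $O(\tau)$. For the exceptional index the second equation gives $\rho_i/z_i^2=O(\tau)$, so $(\rho_i/z_i)^2=O(\tau^2)$. Hence $\psi=O(\tau)$. Both $\psi$ and $\tau$ are meromorphic in the local parameter, so $d\psi/d\tau$ is bounded. On $\mathcal C$ this derivative equals $\psi_\tau$, and there is no pole.

The total is $(n-m_0)+4\delta+1=N$. As $\varepsilon\to0$, exactly $4\delta$ solutions of (3.7) tend to the poles of Case 3. At those poles $\tau_0$ is not real, which proves the second assertion. □

## 4. The monodromy group when $DD^T$ is not a multiple of the identity

**Theorem 4.1.** *Let $m>n$ and $C\ne0$, and suppose that $DD^T$ is not a multiple of the identity. Then $N\ge5$ and $G\supseteq\mathrm{Alt}_N$.*

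The idea is to specialize the problem to a smaller one that keeps more than half of the critical points. A similar use of specialization appears in Vakil's work on Schubert problems [19].

**Lemma 4.1.** *Consider a family of rational functions with parameters in $\mathbb C^q$. Suppose that over a dense Zariski-open set $\mathcal U$ the critical points form an $N$-sheeted covering with transitive monodromy group $G$. Suppose also that, over a dense Zariski-open subset of some affine subspace, $N'$ nondegenerate critical points form a covering whose monodromy group contains $\mathrm{Alt}_{N'}$. If $N'\ge5$ and $N'>N/2$, then $G\supseteq\mathrm{Alt}_N$.*

**Proof.** Choose loops in the subspace, with a common base point, that realize the elements of $\mathrm{Alt}_{N'}$. The complement of $\mathcal U$ has real codimension at least two. Hence these loops can be approximated uniformly by loops in $\mathcal U$ with a common base point. By the implicit function theorem and compactness, the $N'$ critical points continue to the nearby loops and are permuted in the same way. So some subgroup $G'$ of $G$ preserves a set $\Omega$ of $N'$ points and induces $\mathrm{Alt}(\Omega)$ on it.

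Since $|G'|\ge N'!/2>(N-N')!$, the action of $G'$ on the complement of $\Omega$ has a nontrivial kernel. This kernel restricts faithfully to a normal subgroup of the simple group $\mathrm{Alt}(\Omega)$. Therefore $G$ contains all even permutations supported on $\Omega$.

The $G$-translates of $\Omega$ cover all $N$ points, and any two of them meet. Alternating groups on two overlapping sets of size at least three generate the alternating group on their union. The result follows. □

**Proof of Theorem 4.1.** We have $N\ge4r+1\ge5$. Take $S$ diagonal and $Q=\operatorname{diag}(I_r,0)$, and use induction on $m+n+r$.

*Case 1: $m=2$ and $n=r=1$.* Write $S=\operatorname{diag}(s_1,s_2)$ with $s_1>s_2\ge0$, $A=(a_1;a_2)$ and $b=(b_1;b_2)$. Then
$$\frac{f'(x)}2=\sum_{i=1}^2\frac{u_i(s_ix^2-1)+v_ix}{(1+s_ix^2)^2},\qquad u_i=a_ib_i,\quad v_i=a_i^2-s_ib_i^2.$$
The critical points are the roots of $u_1p_1+v_1p_2+u_2p_3+v_2p_4$, where
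$$\begin{aligned}p_1&=(s_1x^2-1)(1+s_2x^2)^2,&p_2&=x(1+s_2x^2)^2,\\p_3&=(s_2x^2-1)(1+s_1x^2)^2,&p_4&=x(1+s_1x^2)^2.\end{aligned}$$
These polynomials have no common zero. Their maximal degree is $N$, namely 6 if $s_2>0$ and 5 if $s_2=0$. Since $p_1/p_2-p_3/p_4=(s_1-s_2)x$, they parametrize birationally a curve of degree $N$ in $\mathbb P^3$.

The monodromy group of the hyperplane sections of an irreducible complex projective curve is the full symmetric group [20, Chapter III, §1]. So the Galois group over $\mathbb C(u,v)$ is the symmetric group. The relations
$$a_i^4-v_ia_i^2-s_iu_i^2=0,\qquad b_i=u_i/a_i$$
show that $\mathbb C(A,b)$ is reached from $\mathbb C(u,v)$ by quadratic extensions. Each of them replaces the group by a subgroup of index at most two, which still contains $\mathrm{Alt}_N$.

*Case 2: $r<n$.* Fix the last column of $A$ at a generic real vector. By the first operation in Lemma 2.2, the resulting family is the pullback, under a surjective linear map, of a problem with dimensions $(m-1,n-1)$ and the same $\delta$ and $N$. Apply the induction hypothesis and Lemma 4.1 with $N'=N$.

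*Case 3: $r=n$ and $m\ge n+2$.* Choose two rows with different diagonal entries of $S$, and set a third row of $(A,b)$ to zero. The objective becomes that of the problem with this row deleted. By Lemma 2.1(i), the denominator of the deleted term does not vanish at the generic critical points of the smaller problem. Their number satisfies $N'\ge4n+1$. Each $d_k$ drops by at most one, and $(n-m_0)_+$ does not decrease. Hence $N-N'\le4n<N'$, and Lemma 4.1 applies.

*Case 4: $r=n\ge2$ and $m=n+1$.* Here all $m_j\le n$, so $d_n=1$. Set the last column of $A$ to zero. Then $f$ is even in $x_n$, and its restriction to $x_n=0$ is the objective of a problem with $n-1$ variables and the same $S$. Each generic critical point $x'$ of that problem gives a critical point $(x';0)$ of $f$. The Hessian there is block diagonal with last entry $-2y^TSy\ne0$, so the point is nondegenerate.

The smaller problem has $\delta'=\delta-1$. If $m_0=n$, then $N\ge9$ and $N'=N-4$. If $m_0<n$, then $N\ge4n+2\ge10$ and $N'=N-5$. Lemma 4.1 applies except when $m_0<n$ and $N=10$. This exception forces $n=2$, $m_0=1$ and $\delta=2$, so that $S$ has eigenvalues $0,\lambda,\lambda$.

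In the exceptional case, add a parameter $\xi\in\mathbb C$ by taking $Q=\operatorname{diag}(1,\xi^2)$. For $\xi\ne0$, rescaling $x_2$ and the second column of $A$ restores $Q=I$. The enlarged family therefore has the same $N$ and $G$. At $\xi=0$ we obtain a problem with $r=1$, for which (1.4) gives $N'=6$. The induction hypothesis and Lemma 4.1 complete the proof. □

## 5. Solving the MRTLS problem by eigenvalue solvers

### 5.1. Exact methods

We take $\mathbb F$ to contain any constants that a method uses. An *exact computation* on the data $(A,b)$ is a finite chain of real fields
$$K=K_0\subset K_1\subset\dots\subset K_L.$$
Here $K_{i+1}$ is obtained by adjoining the real and imaginary parts of all roots of a nonzero polynomial $q_i\in K_i[t]$. The chain *computes* the elements of $K_L$. Arithmetic is free in this model. So are comparisons and branching, since the chain may depend on the data.

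The *order* of a step is $\deg q_i$. Thus an eigenvalue problem for a real matrix or regular pencil of order $k$ is a step of order at most $k$. A step is *radical* if $q_i=t^k-a$. It is *spectral* if $q_i$ is the characteristic polynomial of a symmetric matrix over $K_i$. A computation is of *SVD type* if all its steps are radical or spectral, with no bound on their orders.

Once the eigenvalues of a symmetric matrix are known, orthonormal eigenvectors are found by elimination and square roots. SVD-type computations therefore include QR and Cholesky factorizations, SVDs, symmetric definite generalized eigenvalue problems and discrete Fourier transforms. They also include every decomposition assembled from finitely many of these, such as the generalized and restricted SVDs.

### 5.2. The lower bounds

**Theorem 5.1.** *Let $m>n$ and $C\ne0$, and suppose that $DD^T$ is not a multiple of the identity. Let $N$ be given by* (1.4)*. For generic data the MRTLS problem has a unique solution $x^\ast$, with value $t^\ast$, and the following hold.*

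(i) *The value $t^\ast$ has degree $N$ over $K$, and $K(x^\ast)=K(t^\ast)$. In particular, one step of order $N$ computes both.*

(ii) *Every exact computation of $x^\ast$ or $t^\ast$ contains a step of order at least $N$ that is not radical.*

(iii) *If $f$ has a nonreal critical point, every such computation contains a step of order at least $N$ that is neither radical nor spectral.*

*The hypothesis of* (iii) *holds for all generic data in a nonempty open set. For every generic $(A,b)$, it holds for all generic $(A,\varepsilon b)$ with $\varepsilon>0$ sufficiently small.*

**Proof.** A minimizer exists by Lemma 2.3. Let $x$ be any critical point and put $t=f(x)$. The $N$ critical points are conjugate over $K$, so $[K(x):K]=N$.

The partial derivatives with respect to the entries of $A$ and $b$ are derivations of $K$. They extend uniquely to $K(x)$, and the extensions map $K(t)$ into itself. Since $\nabla f(x)=0$, the chain rule gives, entry by entry,
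$$\frac{\partial t}{\partial b}=-2y,\qquad\frac{\partial t}{\partial A}=2yx^T.$$
As $y\ne0$, it follows that $K(t)=K(x)$.

The $N$ critical values are therefore distinct, and they are the roots of one irreducible polynomial $p$ over $K$. This proves uniqueness and (i). It also shows that a critical value is real exactly when its critical point is real. By Theorem 4.1, $\operatorname{Gal}(p/K)\supseteq\mathrm{Alt}_N$.

Now consider a computation of $x^\ast$ or $t^\ast$. Since $p$ has a root in $K_L$, there is an index $i$ such that $\operatorname{Gal}(p/K_i)$ contains $\mathrm{Alt}_N$ and $\operatorname{Gal}(p/K_{i+1})$ does not. Let $\mathbb E$ be the splitting field over $K_i$ of $q_i$ if the step is spectral, and of $(t^2+1)q_i$ otherwise. In both cases $K_{i+1}\subset\mathbb E$.

The group $\operatorname{Gal}(p/\mathbb E)$ is normal in $\operatorname{Gal}(p/K_i)$ and does not contain $\mathrm{Alt}_N$. Since $N\ge5$, it is trivial. Thus $p$ splits in $\mathbb E$, and $\operatorname{Gal}(p/K_i)$ is a quotient of $\operatorname{Gal}(\mathbb E/K_i)$. The latter group is then not solvable, so the step is not radical. Comparing the orders of the groups gives
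$$2(\deg q_i)!\ge N!/2,$$
which for $N\ge5$ forces $\deg q_i\ge N$. This proves (ii).

If the step is spectral, then $\mathbb E\subset\mathbb R$, so all roots of $p$ are real. This proves (iii). The last two assertions follow from Theorem 3.1, because a nondegenerate nonreal critical point persists under small changes of the data. □

**Corollary 5.1.** *Let $m>n$ and fix $D$ and $C$. The MRTLS solution has an SVD-type computation for almost all data if and only if $C=0$ or $DD^T$ is a multiple of the identity.*

**Proof.** Necessity follows from Theorem 5.1. If $C=0$ or $D=0$, the problem is a least-squares problem. If $DD^T=\lambda I$ with $\lambda>0$, then
$$f(x)=\frac{\|Ax-b\|^2}{1+\lambda\|Cx\|^2}.$$
A change of variables and the first operation of Lemma 2.2 turn this into an ordinary TLS problem, which is solved by one SVD. □

The obstruction is already present in a convex instance with small integer data.

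**Example.** Consider the horizontal mixed LS–TLS problem with $A=(0;1)$, $b=(1;2)$, $D=(1;0)$ and $C=1$. Its objective is the convex function
$$f(x)=\frac1{1+x^2}+(x-2)^2,$$
and its minimizer is a root of
$$x^5-2x^4+2x^3-4x^2-2.$$
This polynomial is irreducible by Eisenstein's criterion. Modulo 7 it factors as $(x+2)(x+3)(x^3+3x+2)$, and the cubic is irreducible. Its Galois group is thus transitive of degree five and contains a 3-cycle, so it contains $\mathrm{Alt}_5$. The roots are nonzero and their squares add up to zero, so they are not all real. By the argument for Theorem 5.1, no SVD-type computation starting from $\mathbb Q$ produces the minimizer.

**Remark 5.1.** Rational examples exist for all rational $D$ and $C$ with $\delta>0$. Take $\mathbb F=\mathbb Q$. Consider the data for which the coefficients of $p$ are defined, $p$ has a nonreal root, and the minimum of $f$ is attained and is a root of $p$. This set is semialgebraic over $\mathbb Q$ and contains a generic point, so it contains a ball. By Hilbert's irreducibility theorem [21, Chapter 3], the Galois group of $p$ is preserved at a dense set of rational points of this ball. Both lower bounds hold at these points.

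**Remark 5.2.** The hypothesis of Theorem 5.1(iii) cannot be dropped in general. If all roots of $p$ are real, the trace form on $K[t]/(p)$ is positive definite, and multiplication by $t$ is self-adjoint for it. A Cholesky factorization then yields a symmetric matrix of order $N$ whose eigenvalues are the roots of $p$.

This situation does occur. For the structure in the example, take $A=(1;0.01)$ and $b=(1;10)$. The derivative $f'$ alternates in sign at $-10,-2,0,2,10,1000$. Hence all five critical points are real, for these and all nearby data.

**Remark 5.3.** The algorithm of [5] evaluates $\mathscr G(\alpha)=\min\{f(x):x^TQx=\alpha\}$. After eliminating the error-free columns, one evaluation requires square roots, a symmetric eigenvalue problem of order $r$, and a secular equation of degree at most $2r$. If $\delta>0$, then $N\ge4r+1$. For generic data, therefore, no finite number of such evaluations, combined with radicals and other steps of order less than $N$, gives $x^\ast$. The same holds for the optimal $\alpha$, since one more evaluation would give $x^\ast$. The one-dimensional reduction can remove local minima [5, Theorem 4.1], but it does not lower the order of the eigenvalue problem needed for an exact solution.
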